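\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\boldsymbol{\mathcal T}}
\newcommand{\Lo}{\boldsymbol{\mathcal L}}
\newcommand{\N}{\boldsymbol{\mathcal N}}
\newcommand{\Tk}{\T^{[\boldsymbol k]}}
\newcommand{\Tr}{\T^{(\boldsymbol r)}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mat}[1]{\operatorname{mat}_{(\cdot,#1)}}

\title{Short Proofs of Error Bounds for the\\
Core Interpolative Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the main theorem of Zhang, Fornace, and Lindsey, a
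dimension-independent error bound for the core interpolative decomposition
(CoreID) of a tensor. The theorem has an absolute, a relative, and an expected
form, and we show that all three are false as printed. We prove a corrected
theorem under the same hypotheses, using one scalar recursion for all three
forms. It gives the printed bound up to a factor of two, and its constant is
optimal for the expected error. For deterministic solvers with the same linear
guarantee in each mode, we recover the printed constant. We also give a short
proof, at full strength, of the companion bound for sketched norm sampling.
\end{abstract}

\section{Introduction}

An interpolative decomposition (ID) approximates a matrix by combinations of a
few of its own columns. The CoreID is a tensor analogue. It is a Tucker
approximation whose core is a subtensor of the input, so the core inherits
properties such as sparsity and non-negativity.

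Zhang, Fornace, and Lindsey \cite{ZFL} compute a rank $\boldsymbol k$ CoreID
$\Tk$ of an order $d$ tensor $\T$ by solving one matrix ID problem per mode,
each on the current reconstruction. Suppose that the solver in mode $i$ has
error at most $\Phi_i$ of the best rank $r_i$ error. Let $\Delta$ be the best
Tucker error of $\T$ at rank $\boldsymbol r=(r_1,\ldots,r_d)$, and let $I$ be
the identity map. Their main result \cite[Theorem~2.2]{ZFL} asserts that
\begin{equation}\label{eq:printed}
 \|\T-\Tk\|\le \Phi_d\circ(I+\Phi_{d-1})\circ\cdots\circ(I+\Phi_1)(\Delta).
\end{equation}
For $\Phi_i(x)=C_ix$, this reads
\begin{equation}\label{eq:printedlin}
 \|\T-\Tk\|\le C_d\prod_{i<d}(1+C_i)\,\Delta .
\end{equation}
The same bounds are asserted for relative and for expected errors.

These inequalities do not hold in the stated generality. The argument in
\cite{ZFL} ends by bounding the error made in the last mode, and the errors of
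the earlier modes are never added to it. Our counterexamples show that this
omission matters. We therefore prove a corrected statement, which retains the
central conclusion that the bound is independent of the shape of $\T$.

\subsection{Previous Works}

\textbf{CoreID bounds.}
Minster, Saibaba, and Kilmer \cite{MSK} obtained a bound that grows with the
size of the tensor. The analysis in \cite{ZFL} avoids this growth by following
the best Tucker error of each intermediate tensor. For relative errors it
passes to angles between tensors, using two orthogonality relations, the
triangle inequality for angles, and the sine addition formula. We know of no
other proof or correction.

\textbf{Error accumulation over modes.}
The closest argument to ours is Bucci and Robol's analysis of the multilinear
Nystr\"om method \cite[Lemmas~5.1 and~5.3, Theorem~5.5]{BR}. They bound each new
error by a multiple of the error accumulated so far plus a fixed term, which
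yields a factor of the form $(1+C)^d-1$. We borrow this bookkeeping and apply
it to an arbitrary solver with a nonlinear guarantee.

\textbf{Norm sampling.}
The sketched bound \cite[Theorem~2.8]{ZFL} adapts the analysis of Chen,
Epperly, Tropp, and Webber \cite{CETW}. That analysis uses concavity in the
Loewner order, a reduction to a worst-case spectrum, and comparison with a
differential equation. Recent works \cite{Epp26,DG} obtain other bounds from
determinant identities and estimates of elementary symmetric polynomials.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{One recursion for all three forms.}
We compare every intermediate tensor with one fixed low-rank tensor
(Theorem~\ref{thm:main}). A rescaling identity replaces the angle argument, and
the best approximations of the intermediate tensors are never needed.

\item \textbf{The correct constant.}
The printed bounds hold after multiplication by two
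(Corollary~\ref{cor:two}). Some correction is necessary, and ours is optimal in
expectation (Proposition~\ref{prop:sharp}). Proposition~\ref{prop:det} gives
cases in which \eqref{eq:printedlin} holds unchanged.

\item \textbf{A scalar proof of the sketched bound.}
We prove \cite[Theorem~2.8]{ZFL}, with a slightly better constant, from the
Cauchy--Schwarz and Jensen inequalities (Theorem~\ref{thm:sketch}).
\end{itemize}

\subsection{Notation and Outline}

All norms and inner products are Euclidean (Frobenius). The columns of the
flattening $\mat{i}\T$ are the vectorized mode $i$ slices of $\T$. For a matrix
$A$ and an integer $r\ge1$, we write $\tau_r(A)$ for the distance from $A$ to
the matrices of rank at most $r$. The tensor $\Tr$ is a best approximation to
$\T$ subject to $\operatorname{rank}\mat{i}\Tr\le r_i$ for all $i$, and
$\Delta=\|\T-\Tr\|$. The $e_j$ are coordinate vectors.

Section~\ref{sec:cid} contains the main theorem with its complete proof,
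followed by statements of the other results. Those are proved in the appendix.

\section{Core Interpolative Decomposition}\label{sec:cid}

We first recall the algorithm and prove its error bound. We then compare the
bound with \eqref{eq:printed}, and finally turn to sketching.

\subsection{The Error Bound for the Adaptive Sequential Approach}

Given $A$ and $k$, a matrix ID solver returns a set $J$ of $k$ column indices
and a coefficient matrix $X$. The adaptive sequential approach of \cite{ZFL}
starts from $\T_1=\T$. For $i=1,\ldots,d$, it runs the solver on
$A_i=\mat{i}\T_i$ with $k=k_i$ and defines $\T_{i+1}$ by
\[
 \mat{i}\T_{i+1}=(A_i)_{:,J_i}X_i .
\]
The output is $\Tk=\T_{d+1}$, a Tucker tensor with core $\T_{J_1,\ldots,J_d}$.
As in \cite{ZFL}, $X_i$ is a least squares solution, so
$\|\T_{i+1}\|\le\|\T_i\|$.

The implementation in \cite[Algorithm~1]{ZFL} passes the solver a smaller
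matrix $\widetilde A_i$, where $A_i=Q\widetilde A_i$ and $Q$ has orthonormal
columns. The two matrices have the same norm, the same $\tau_r$, and the same
error for each $(J,X)$, so we do not distinguish them.

\begin{definition}[{\cite[Definition~2.1]{ZFL}}]\label{def:acc}
Let $\Phi(k,r,x)\ge0$ be non-decreasing in $x\ge0$. A solver is
$\Phi$-accurate if, for all $A$ and all $k\ge r$,
\[
 \|A-A_{:,J}X\|\le\Phi(k,r,\tau_r(A)).
\]
It is $\Phi$-accurate in expectation if this holds with the left side replaced
by its expected value. It is relatively $\Phi$-accurate if, for $A\ne0$,
\[
 \|A-A_{:,J}X\|\le\|A\|\,\Phi\bigl(k,r,\tau_r(A)/\|A\|\bigr).
\]
\end{definition}

The definition in \cite{ZFL} also asks that $\Phi$ be non-decreasing in $k$.
Our upper bounds do not use this. Our counterexamples can be made monotone in
$k$ in either direction.

\begin{theorem}\label{thm:main}
Let $k_i\ge r_i$, and put $\Phi_i=\Phi(k_i,r_i,\cdot)$ and
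$F_i=(I+\Phi_i)\circ\cdots\circ(I+\Phi_1)$, with $F_0=I$. If the solver is
$\Phi$-accurate, then
\begin{equation}\label{eq:main}
 \|\T-\Tk\|\le F_d(\Delta)-\Delta .
\end{equation}
For $\Phi_i(x)=C_ix$, the right side is
$\bigl(\prod_{i=1}^d(1+C_i)-1\bigr)\Delta$.

If the solver is relatively $\Phi$-accurate and $\T\neq0$, then
\eqref{eq:main} holds with $\|\T-\Tk\|$ and $\Delta$ each divided by $\|\T\|$.
If it is $\Phi$-accurate in expectation and the $\Phi_i$ are concave, then the
right side of \eqref{eq:main} bounds $\E\|\T-\Tk\|$.
\end{theorem}

\begin{proof}
Put $\Lo=\Tr$ and $x_i=\Delta+\|\T-\T_i\|$. It suffices to show that
\begin{equation}\label{eq:step}
 \|\T_i-\T_{i+1}\|\le\Phi_i(x_i).
\end{equation}
Indeed, then $x_1=\Delta$ and $x_{i+1}\le x_i+\Phi_i(x_i)$. Since the $\Phi_i$
are non-decreasing, $x_{d+1}\le F_d(\Delta)$, which is \eqref{eq:main}.

\emph{Absolute error.} The mode $i$ flattening of $\Lo$ has rank at most $r_i$.
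Hence $\tau_{r_i}(A_i)\le\|\T_i-\Lo\|\le x_i$, and \eqref{eq:step} follows.

\emph{Expected error.} The same inequality gives \eqref{eq:step} in
expectation, conditionally on the earlier steps. By Jensen's inequality,
$\E x_{i+1}\le\E x_i+\Phi_i(\E x_i)$, which is the same recursion.

\emph{Relative error.} Divide all the tensors by $\|\T\|$, so that $\|\T\|=1$
and $s:=\|\T_i\|\le1$. If $s=0$, then $\T_{i+1}=0$ and \eqref{eq:step} is
trivial. Otherwise,
\begin{equation}\label{eq:sym}
 \|s^{-1}\T_i-s\T\|=\|\T-\T_i\|,
\end{equation}
because both sides have square $1-2\langle\T,\T_i\rangle+s^2$. Therefore
\[
 s^{-1}\tau_{r_i}(A_i)\le\|s^{-1}\T_i-s\Lo\|\le\|\T-\T_i\|+s\Delta\le x_i ,
\]
and so $\|\T_i-\T_{i+1}\|\le s\,\Phi_i(x_i)\le\Phi_i(x_i)$.
\end{proof}

\begin{remark}
Identity \eqref{eq:sym} is the classical symmetry lemma used to construct the
Poisson kernel of the ball \cite[Chapter~1]{ABR}. The least squares property of
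$X_i$ enters the proof only through $s\le1$ in the relative case.
\end{remark}

\begin{example}
Volume sampling of $k$ columns satisfies
$\E\|A-A_{:,J}X\|^2\le\frac{k+1}{k+1-r}\tau_r(A)^2$ \cite{GS}. Taking
$k_i=mr_i$ with $m\ge2$, we obtain
\[
 \E\|\T-\Tk\|\le\Bigl[\bigl(1+\sqrt{m/(m-1)}\bigr)^d-1\Bigr]\Delta .
\]
Likewise, a relative guarantee $\Phi_i(x)=a+2x$, as in
\cite[Example~2.5]{ZFL}, gives relative error at most
$(3^d-1)(\Delta/\|\T\|+a/2)$.
\end{example}

\subsection{Comparison with the Printed Bound}

The right side of \eqref{eq:main} equals
$\sum_{i=1}^d\Phi_i(F_{i-1}(\Delta))$, and \eqref{eq:printed} keeps only the
last term of this sum. The missing terms cost at most a factor of two.

\begin{corollary}\label{cor:two}
In each of the three cases of Theorem~\ref{thm:main}, the bounds
\eqref{eq:printed} and \eqref{eq:printedlin} hold with their right sides
doubled. In \eqref{eq:printedlin}, the factor $1+1/C_d\le2$ suffices.
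\end{corollary}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

They cannot be dropped altogether.

\begin{proposition}\label{prop:sharp}
Let $\boldsymbol r=(1,\ldots,1)$.
\begin{enumerate}
\item[(a)] For any $d\ge3$ and $C_1,\ldots,C_d\ge\sqrt2$, there are ranks
$\boldsymbol k$ and a solver that is $\Phi$-accurate in expectation, with
$\Phi_i(x)=C_ix$, for which
\[
 \sup_{\T:\,\Delta>0}\frac{\E\|\T-\Tk\|}{\Delta}=\prod_{i=1}^d(1+C_i)-1 .
\]
\item[(b)] There is a deterministic solver, both $\Phi$-accurate and relatively
$\Phi$-accurate with linear $\Phi_i$, that violates \eqref{eq:printedlin} on a
$3\times3\times2$ tensor.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For instance, when $d=3$ and all $C_i=2$, the optimal constant in expectation
is $26$, whereas \eqref{eq:printedlin} gives $18$. The solvers in
Proposition~\ref{prop:sharp} are built for the purpose. They show what follows
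from $\Phi$-accuracy alone, and a particular solver may do better.

The example in (b) uses unequal constants. With equal constants, the printed
deterministic bound is correct.

\begin{proposition}\label{prop:det}
Suppose that the solver is $\Phi$-accurate or relatively $\Phi$-accurate, with
$\Phi_i(x)=C_ix$. Then
\[
 \|\T-\Tk\|\le\Bigl(1+\prod_{i=1}^d\lambda_i\Bigr)\Delta,
 \qquad \lambda_i=\tfrac12\Bigl(C_i+\sqrt{C_i^2+4}\Bigr).
\]
Moreover, \eqref{eq:printedlin} holds if $d=2$ or if
$C_1=\cdots=C_d\ge\sqrt2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The condition $C_i\ge\sqrt2$ is automatic when $\Phi$ is non-decreasing in $k$,
as in \cite{ZFL}. The reason is that no choice of $r$ columns can guarantee an
error below $\sqrt{r+1}\,\tau_r(A)$ for all $A$ \cite{DRVW}.

\subsection{The Error Bound with Random Sketching}

Norm sampling selects columns one at a time. Each column is drawn with
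probability proportional to its squared distance from the span of those already
selected. A matrix $S$ is a $\delta$-subspace embedding of $A$ if
$\bigl|\|Sy\|^2-\|y\|^2\bigr|\le\delta\|y\|^2$ for all $y$ in the column space
of $A$.

\begin{theorem}\label{thm:sketch}
Let $\varepsilon,\delta\in(0,1)$, let $S$ be a $\delta$-subspace embedding of
$A$, and suppose that $\eta=\tau_r(A)^2/\|A\|^2>0$. Select $J$ by $k$ steps of
norm sampling on $SA$, and let $X^*$ minimize $\|SA-SA_{:,J}X\|$. If
\[
 k\ge\frac{1+\delta}{1-\delta}
 \Bigl(\frac r\varepsilon+r\log\frac1{\varepsilon\eta}\Bigr),
\]
then
\[
 \E\min_X\|A-A_{:,J}X\|^2\le(1+\varepsilon)\tau_r(A)^2,
 \qquad
 \E\|A-A_{:,J}X^*\|^2\le\frac{1+\varepsilon}{1-\delta^2}\,\tau_r(A)^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sketch}.
\end{proof}

This is \cite[Theorem~2.8]{ZFL} with $1-\delta^2$ in place of $1-\delta$.
Quadratic dependence on $\delta$ is known for sketched least squares
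\cite[Theorem~C.2]{Epp25}. Our proof tests the residual against the leading
right singular vectors of $A$, a device familiar from \cite{DRVW}. This leads
directly to the scalar recursion that \cite{CETW} reaches through matrix
inequalities. The function $f$ in the proof comes from integrating their
differential equation.

\section{Conclusion}

The CoreID error bound follows from one recursion for the distance to the input
tensor, and the absolute, relative, and expected cases differ only in how one
step is bounded. The printed bound of \cite{ZFL} needs a correction of at most
a factor of two. For expected errors the corrected constant is optimal. We have
not determined the optimal constant for deterministic solvers.

\begin{thebibliography}{99}
\bibitem{ABR} S.~Axler, P.~Bourdon, and W.~Ramey.
\emph{Harmonic Function Theory}, 2nd ed. Springer, 2001.

\bibitem{BR} A.~Bucci and L.~Robol.
A multilinear Nystr\"om algorithm for low-rank approximation of tensors in
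Tucker format. arXiv:2309.02877, 2023.

\bibitem{CETW} Y.~Chen, E.~N.~Epperly, J.~A.~Tropp, and R.~J.~Webber.
Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few
entry evaluations. \emph{Comm. Pure Appl. Math.}, 2025. arXiv:2207.06503.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory of Computing} 2:225--247, 2006.

\bibitem{DG} R.~Divan and M.~A.~Gilles.
Convergence rates of randomly pivoted methods for low-rank approximation.
arXiv:2609.06287, 2026.

\bibitem{Epp25} E.~N.~Epperly.
\emph{Make the Most of What You Have: Resource-Efficient Randomized Algorithms
for Matrix Computations}. PhD thesis, Caltech, 2025. arXiv:2512.15929.

\bibitem{Epp26} E.~N.~W.~Epperly.
A new analysis of the randomly pivoted Cholesky algorithm.
arXiv:2608.20633, 2026.

\bibitem{GS} V.~Guruswami and A.~K.~Sinop.
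Optimal column-based low-rank matrix reconstruction. \emph{Proc. SODA}, 2012.

\bibitem{MSK} R.~Minster, A.~K.~Saibaba, and M.~E.~Kilmer.
Randomized algorithms for low-rank tensor decompositions in the Tucker format.
\emph{SIAM J. Math. Data Sci.} 2:189--215, 2020.

\bibitem{ZFL} Y.~Zhang, M.~Fornace, and M.~Lindsey.
Fast and accurate interpolative decompositions for general, sparse, and
structured tensors. arXiv:2503.18921, March 2025.
\end{thebibliography}

\appendix
\section{Additional proofs and counterexamples}

\subsection{Proof of Corollary~\ref{cor:two}}\label{app:two}

Put $y=F_{d-1}(\Delta)$, so that $F_d(\Delta)-\Delta\le y+\Phi_d(y)$. It
suffices to show that $\Phi_d(y)\ge y$. Write $k=k_d$ and $r=r_d$, and for
$a>0$ consider
\[
 A=\operatorname{diag}\bigl(aI_r,\;y(n-r)^{-1/2}I_{n-r}\bigr).
\]
For large $n$ we have $\tau_r(A)=y$, while every rank $k$ approximation has
error at least $y\sqrt{(n-k)/(n-r)}$. Letting $n\to\infty$ settles the absolute
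and expected cases.

In the relative case, normalize so that $\|\T\|=1$. If $y<1$, use the same
matrix with $a=\sqrt{(1-y^2)/r}$, so that $\|A\|=1$. If $y\ge1$, monotonicity
then gives $\Phi_d(y)\ge1$, and the claim follows from
$\|\T-\Tk\|\le2$. For linear $\Phi_i$ we have shown that $C_d\ge1$, and
$y+\Phi_d(y)=(1+1/C_d)\Phi_d(y)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\textbf{The solvers.}
Given a monotone sequence $c_k\ge\sqrt2$, define
\[
 \Phi(k,1,x)=c_kx,\qquad \Phi(k,r,x)=1+\sqrt{r+1}\,x\quad(r\ge2).
\]
This is concave and non-decreasing in $x$, and monotone in $k$. Every matrix
has $r$ columns whose least squares error is at most $\sqrt{r+1}\,\tau_r(A)$
\cite{DRVW}. Hence a best set of $k$ columns meets the bound $\Phi$ for all
$r\le k$.

The randomized solver returns the first $k$ columns with probability $p$, and a
best set of $k$ columns otherwise. Here $p\in[0,1]$ is the largest value for
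which the expected error meets the bound $\Phi$ for all $r\le k$. The
deterministic solver is defined in the same way with $p\in\{0,1\}$. Both use
least squares coefficients, and both are accurate by construction. The
deterministic solver is also relatively accurate, because its bound is
homogeneous for $r=1$ and its relative error is at most one.

All matrix ID errors below are less than one, so only the constraint for $r=1$
can be active. Asymptotic statements refer to $t\downarrow0$.

\textbf{Part (a).}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, choose
$k_i\ge d+2$ and a monotone sequence with $c_{k_i}=C_i$. Either direction of
monotonicity can be arranged by ordering the $k_i$. Label the $k_i+1$
coordinates of mode $i$ by $0,1,\ldots,k_i-1,*$, in this order. Put
$h_j=t^{d+1-j}$ for $0\le j\le d$, and define
\begin{equation}\label{eq:form}
 \T=u_1\otimes\cdots\otimes u_d+\sum_{j=0}^d\N_j .
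\end{equation}
Here $\N_0=h_0e_0^{\otimes d}$ and, for $j\ge1$,
\[
 u_j=e_*+h_0e_j,\qquad
 \N_j=h_j\,e_j^{\otimes(j-1)}\otimes v_j\otimes e_j^{\otimes(d-j)},\qquad
 v_j=h_0e_j .
\]
Thus $\Delta\le\sum_j\|\N_j\|=(1+o(1))h_0$.

Slice $d+1$ is zero in each mode, so a best set of columns leaves the tensor
unchanged. Call a step \emph{bad} if it returns the first $k_i$ columns, thereby
omitting slice $*$. We claim that every $\T_i$ has the form \eqref{eq:form},
except that after a bad step $j$,
\[
 u_j=v_j=\gamma_je_*+h_0e_j\quad\text{with}\quad\gamma_j=1-o(1).
\]

Assume this for $\T_i$, and put $W=\bigotimes_{l\ne i}u_l$ and
$Z=e_i^{\otimes(d-1)}$, so that $W\perp Z$. In mode $i$, slice $*$ is $W$ and
slice $i$ is $h_0(W+h_iZ)$. Each remaining nonzero slice $j$ comes from $\N_j$
alone and has norm $\|\N_j\|$. Since $d\ge3$, such a slice has the factor $e_j$
in some mode $l\notin\{i,j\}$, which makes it orthogonal to both $W$ and $Z$.
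A bad step therefore replaces $W$ by
\[
 \gamma_i(W+h_iZ),\qquad \gamma_i=\frac{\|W\|^2}{\|W\|^2+h_i^2},
\]
with error $(1+o(1))h_i$. This proves the claim.

Put $\rho_0=h_0$ and $\rho_j=\|\T_j-\T_{j+1}\|$ for $j\ge1$. Each $\rho_j$ is
either zero or $(1+o(1))h_j$. In any sum of these numbers, the last nonzero
term therefore dominates. This holds uniformly over the finitely many outcomes.
For $j<i$, columns $*$ and $j$ of $A_i$ are orthogonal and $\|W\|>\|\N_j\|$, so
$\tau_1(A_i)\ge\|\N_j\|$. Consequently,
\[
 (1-o(1))\sum_{j<i}\rho_j\le\tau_1(A_i)\le\sum_j\|\N_j\|=o(h_i).
\]
The upper estimate shows that $p<1$. The constraint for $r=1$ then holds with
equality, that is, $\E[\rho_i\mid\text{earlier steps}]=C_i\tau_1(A_i)$. By the
lower estimate, $m_i=\E\sum_{j\le i}\rho_j$ satisfies
$m_i\ge(1+C_i-o(1))m_{i-1}$, with $m_0=h_0$. Finally, since the last nonzero
error dominates,
\[
 \E\|\T-\Tk\|\ge(1-o(1))(m_d-h_0)
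 \ge\Bigl(\prod_{i=1}^d(1+C_i)-1-o(1)\Bigr)h_0 .
\]
Since $0<\Delta\le(1+o(1))h_0$, this proves (a).

\textbf{Part (b).}
Take $\boldsymbol k=(2,2,1)$, $c_1=\sqrt2$, and $c_k=C:=0.72/t$ for $k\ge2$.
Then $C_1=C_2=C$ and $C_3=\sqrt2$. Define $\T$ by its mode 1 slices,
\[
 \T_{1,:,:}=t^3e_1e_1^\top,\qquad
 \T_{2,:,:}=\sqrt2\,t\,Y,\qquad
 \T_{3,:,:}=e_3e_2^\top,\qquad
 Y=\begin{pmatrix}0&t^3\\ t&0\\ 0&1\end{pmatrix}.
\]
Comparison with $(\sqrt2\,te_2+e_3)\otimes e_3\otimes e_2$ gives
$\Delta\le(\sqrt2+o(1))t^2$. We check that, for small $t$, the solver omits the
last slice in every mode.

\emph{Mode 1.} The last slice projects to $Y/\|Y\|^2$, with error $(1+o(1))t$.
The matrix $A_1$ contains the submatrix
$\left(\begin{smallmatrix}\sqrt2t^2&0\\ \sqrt2t&1\end{smallmatrix}\right)$, so
$\tau_1(A_1)\ge(\sqrt2-o(1))t^2$. Since $0.72\sqrt2>1$, the error is below
$C\tau_1(A_1)$.

\emph{Mode 2.} Put $u=(0,\sqrt2\,t,\|Y\|^{-2})^\top$, which tends to $e_3$, and
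put $M=e_1e_1^\top+ue_2^\top$. The mode 2 slices of $\T_2$ are $t^3M$,
$t\,ue_1^\top$, and $ue_2^\top$. The second is orthogonal to the other two. The
last therefore projects to $(\frac12+o(1))M$, with error $1/\sqrt2+o(1)$. This
is below $C\tau_1(A_2)$, because $\tau_1(A_2)\ge t\|u\|$.

\emph{Mode 3.} Now
$\T_3\to\frac12(e_1\otimes e_3\otimes e_1+e_3\otimes e_3\otimes e_2)$. Both
$\tau_1(A_3)$ and the error from omitting the last slice tend to $1/2$. The
error is thus below $\sqrt2\,\tau_1(A_3)$.

It follows that $\Tk\to\frac12e_1\otimes e_3\otimes e_1$, while
$\T\to e_3\otimes e_3\otimes e_2$. Hence
\[
 \|\T-\Tk\|\to\frac{\sqrt5}{2}>1.11,
 \qquad\text{but}\qquad
 \sqrt2(1+C)^2\Delta\le1.0368+o(1).
\]
This contradicts \eqref{eq:printedlin}. Dividing both sides by $\|\T\|$
contradicts its relative form.

Here $c_k$ is non-decreasing. For a non-increasing example, insert two zero
slices between the two mode 3 slices. Then take $k_3=3$, $c_1=c_2=C$, and
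$c_k=\sqrt2$ for $k\ge3$. \qed

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

For linear $\Phi_i$, the two accuracy assumptions give the same inequality. Fix
$i$, and write $A=A_i$ and $B=\mat{i}\Tr$. Let $P$ be the orthogonal projector
onto the span of the selected columns, and let $\Pi$ be the orthogonal projector
onto the row space of $B$. Put $a=\|A\Pi-B\|$ and $b=\|A-A\Pi\|$. Then
$a^2+b^2=\|A-B\|^2$ and $\|A-PA\|\le C_i\tau_{r_i}(A)\le C_ib$. Thus
\[
 \|PA-B\|^2=\|PA\Pi-B\|^2+\|P(A-A\Pi)\|^2
 \le(a+C_ib)^2+b^2\le\lambda_i^2(a^2+b^2),
\]
since $\lambda_i$ is the spectral norm of
$\left(\begin{smallmatrix}1&C_i\\0&1\end{smallmatrix}\right)$. In other words,
$\|\T_{i+1}-\Tr\|\le\lambda_i\|\T_i-\Tr\|$. Iterating and adding $\Delta$
proves the first claim.

If $d=2$, take $i=1$. Then $A_2=(PA)^\top$, so
$\tau_{r_2}(A_2)\le\|PA-PB\|\le\Delta$. The total error is at most
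$(C_1+C_2)\Delta\le C_2(1+C_1)\Delta$, where we used $C_2\ge1$ from
Appendix~\ref{app:two}.

Now let $d\ge3$ and $C_i=C\ge\sqrt2$, and write $\lambda=\lambda_i$. From
$\lambda-\lambda^{-1}=C$ we get $\lambda^3-\lambda^{-3}=C^3+3C>7$. Since
$2C^2-2C\ge4-2\sqrt2>8/7$,
\[
 1+\lambda^3<C^3+3C+\tfrac87<C(1+C)^2 .
\]
As $1\le\lambda\le1+C$, it follows that $1+\lambda^d\le C(1+C)^{d-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Put $\beta=(1-\delta)/(1+\delta)$ and $b=\tau_r(A)^2$. Let the columns of $V$
be the $r$ leading right singular vectors of $A$. At any stage, let $R$ be the
residual of $A$ after orthogonal projection onto the span of the selected
columns, and put $a=\|RV\|^2$. Projection does not increase norms, so
\[
 \|R\|^2\le\|RV\|^2+\|A-AVV^\top\|^2=a+b .
\]

Suppose that $R\neq0$. The sketched score of column $j$ lies between
$(1-\delta)\|R_{:,j}\|^2$ and $(1+\delta)\|R_{:,j}\|^2$. Hence $j$ is drawn
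with probability at least $\beta\|R_{:,j}\|^2/\|R\|^2$. Drawing it lowers $a$
by $\|R_{:,j}^\top RV\|^2/\|R_{:,j}\|^2$. The expected decrease is therefore at
least
\[
 \beta\,\frac{\|R^\top RV\|^2}{\|R\|^2}\ge\frac\beta r\cdot\frac{a^2}{a+b},
\]
because $a=\langle V,R^\top RV\rangle\le\sqrt r\,\|R^\top RV\|$. If $R=0$, the
lower bound on the decrease is trivial.

The function $a^2/(a+b)$ is convex. By Jensen's inequality, the mean $m_\ell$
of $a$ after $\ell$ steps satisfies
\[
 m_{\ell+1}\le m_\ell-\frac\beta r\cdot\frac{m_\ell^2}{m_\ell+b}.
\]
We claim that $m_k\le\varepsilon b$, and we may assume that $m_k>0$. The
function $f(x)=\log x-b/x$ is increasing and concave, with $f'(x)=(x+b)/x^2$.
Its tangent line at $m_\ell$ gives $f(m_{\ell+1})\le f(m_\ell)-\beta/r$. Hence
\[
 f(m_k)\le\log\|A\|^2-\frac{k\beta}{r}
 \le\log(\varepsilon b)-\frac1\varepsilon=f(\varepsilon b).
\]
This proves the claim. The final residual thus satisfies
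$\E\|R\|^2\le(1+\varepsilon)b$, which is the first bound.

For the second, put $R^*=A-A_{:,J}X^*$ and $Z=R^*-R$. The columns of $Z$ lie in
the span of $A_{:,J}$, so the two sets of normal equations give
$\langle Z,R\rangle=0$ and $\langle SZ,SR^*\rangle=0$. The symmetric form
$\langle x,y\rangle-\langle Sx,Sy\rangle$ has norm at most $\delta$ on the
column space of $A$. Therefore
\[
 \|Z\|^2=\langle Z,R^*\rangle-\langle SZ,SR^*\rangle\le\delta\|Z\|\,\|R^*\| .
\]
Thus $\|R\|^2=\|R^*\|^2-\|Z\|^2\ge(1-\delta^2)\|R^*\|^2$, and the second bound
follows from the first. \qed

\end{document}
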